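# Coherence Across Column Subsets Makes Irrelevant Features Exponentially Costly

Claude

*Autonomous unpublished manuscript*

## Abstract

A tabular learner is usually run on just the columns that a query mentions. We study the cost of requiring that, on every binary table, its answers for all choices of target and features be the conditionals of one positive joint law. The learner sees column contents but not names, and is otherwise unrestricted.

The test problem has two targets with correlation $\rho\in(0,1)$ and $d$ independent irrelevant covariates. Without coherence, $O(\varepsilon^{-2}\log d)$ rows give error $\varepsilon$. With coherence, the required number of rows is $2^{(1-\Theta(\varepsilon\log(1/\varepsilon)))d}$, for fixed $\rho$, small $\varepsilon$ and large $d$. We also find the exact attenuation at smaller sample sizes. If $n^{k-1}+\log n\ll d\ll n^k$ for a fixed integer $k\ge1$, the largest correlation that a coherent learner with consistent direct marginals can recover from $n$ rows tends to $(2/\pi)\arcsin(\rho^k)$.

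An obstruction remains at bounded width. For large $n$ and $d\ge C\log n$, any learner that ignores feature order and has small constant error on four specified problems violates factorization consistency by more than $(\log n)^{-4}$ on some table with $d+O(\log n\log\log n)$ columns.

**Keywords:** probabilistic coherence; tabular foundation models; feature selection; sample complexity; noise stability

## 1. Introduction

A tabular foundation model such as TabPFN [3] can predict any column from any other columns. With covariates $X$ and two targets $A,B$, four separate runs give predictions for $A\mid X$, $B\mid X$, $A\mid X,B$ and $B\mid X,A$. Each run receives only the training columns it names. The first run, for example, never sees column $B$. Klötergens et al. [2] formulate consistency checks for these predictions, and Wu et al. [1] reconcile them by fitting a joint that preserves the two direct marginals.

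A better model might seem able to pass the checks by construction. Wu et al. leave open what coherent output costs, relative to directed output, under a common observation model. We answer this question for the column-subset protocol of their case study. The cost is the ability to disregard irrelevant features, and it appears even when the target is a noisy copy of one feature.

**Contributions.**

1. *Exact attenuation.* With $d$ irrelevant covariates and $n=\lfloor d^\alpha\rfloor$ rows, where $\alpha>0$ and $1/\alpha$ is not an integer, the best coherent learner with consistent direct marginals recovers limiting correlation $\frac2\pi\arcsin(\rho^{\lceil1/\alpha\rceil})$. The value stays at $\frac2\pi\arcsin\rho<\rho$ throughout $d\ll n\le2^{o(d)}$.

2. *Exponential sample complexity.* For small fixed error, we give bounds with exponents matching to the order stated in the abstract. No assumption on the direct marginals is needed. Weighted resampling of training rows attains the upper bound.

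3. *Bounded width.* The first two results assume exact coherence on tables of every width. For learners invariant to feature order, we show that approximate coherence on slightly wider tables already excludes small constant error on one of four problems, once $d\ge C\log n$ and $n$ is large.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the characterization, Section 5 treats bounded width, and Section 6 discusses scope. The appendices contain the proofs of the theorems.

## 2. Related Work

**Compatibility and repair.** Compatibility of conditional distributions is a classical subject [4]. Projection onto coherent forecasts can improve proper scores [5, 6]. Such a projection may use every forecast in the collection. Here an answer cannot depend on a column omitted from its query, so the joints for different tables must agree on their common columns. Related marginalization requirements restrict opinion pools [7] and random graph models [8].

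**Invariance and irrelevant features.** Ng [9] shows that rotation-invariant learners need a number of samples linear in the number of irrelevant features. Zhao et al. [10] study irrelevant-feature suppression in tabular architectures, including a theorem for fixed kernels. Our restriction concerns only agreement among predictions.

**Noise stability and local testing.** The arcsine at $k=1$ comes from Majority Is Stablest [11]. The form we need for $k=1$ is due to Mossel [12], who also credits independent work of O'Donnell, Servedio, Tan and Wan. Mossel and Neeman [13] exhibit noise-stable functions that are uncorrelated with all halfspaces.

Appendix B proves the bound needed for general $k$. It follows the idea of De and Servedio [14] of decomposing polynomials into nearly Gaussian parts, with a contraction criterion as in Nualart and Peccati [15]. The exponential bound uses the Friedgut–Kalai–Naor theorem [16]. The bounded-width proof adapts self-correction from linearity testing [17] and its use against non-signalling strategies [18, 19].

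*Table 1. Closest results in their own settings.*

| Work | Restriction | Conclusion |
|---|---|---|
| Wu et al. [1] | Few queries to a fixed predictor; local pairwise student | Minimax projection risk |
| Klötergens et al. [2] | Existing tabular models | Consistency diagnostics |
| Ng [9] | Rotation invariance | Linear sample lower bound |
| This paper | Coherence across column subsets | Exponential sample complexity; exact attenuation |

## 3. Problem Formulation

Fix the number $n$ of training rows. A *column* is an element of $\Omega=\{-1,1\}^n$. A *table* is a finite list of columns, with repetitions allowed.

A *learner* receives a target column $t$, a possibly empty list of feature columns $c=(c_1,\dots,c_s)$, and test values $x\in\{-1,1\}^s$. It returns a predicted mean
$$L(t\mid c,x)\in(-1,1)$$
for the test row's target. There is no computational restriction.

The learner is **coherent** if every table $(c_1,\dots,c_m)$ has a strictly positive law $q$ on $\{-1,1\}^m$ such that
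$$\mathbb E_q[X_j\mid X_S=x_S]=L(c_j\mid c_S,x_S)$$
for every $j$, every list $S$ of distinct indices other than $j$, and every $x_S$.

**The test problem.** In problem $(d,\rho)$, rows are independent copies of $(X,B,A)$. The signs $A,B$ are uniform with $\mathbb E[AB]=\rho$. The vector $X$ is uniform on $\{-1,1\}^d$ and independent of them.

Write $c=(c_1,\dots,c_d)$, $b$ and $a$ for the training columns, and $(x,y)$ for the test values of $(X,B)$. Put $\widehat A=L(a\mid(c,b),(x,y))$. The correct value of $\widehat A$ is $\rho y$, and the correct direct marginal is $0$. Define
$$\operatorname{err}_{d,\rho}=\mathbb E|\widehat A-\rho y|,\qquad
\operatorname{cor}_{d,\rho}=\mathbb E[y\widehat A],\qquad
\operatorname{mar}_d=\mathbb E|L(a\mid c,x)|.$$
These are the conditional error, the recovered correlation and the direct-marginal error. Direct marginals are *consistent* if $\operatorname{mar}_d\to0$.

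By Pinsker's inequality, the conditional Kullback–Leibler risk is at least $\frac12\operatorname{err}_{d,\rho}^2\ge\frac12(\rho-\operatorname{cor}_{d,\rho})^2$.

**Notation.** Inner products and norms of functions on $\Omega$ use the uniform measure. Two columns are *$\rho$-correlated* if they are distributed as $(b,a)$ above. Set
$$T_\rho f(b)=\mathbb E[f(a)\mid b],\qquad \operatorname{Stab}_\rho f=\langle f,T_\rho f\rangle,\qquad \Lambda_k(\rho)=\frac2\pi\arcsin(\rho^k).$$
Then $\operatorname{Stab}_\rho f=\sum_j\rho^jW^j[f]$, where $W^j[f]$ is the Fourier weight at degree $j$ [20]. Operations on columns are entrywise. We write $H$ for binary entropy in bits and set $\operatorname{sgn}0=1$.

## 4. Characterization of Coherent Learning

### 4.1. Recoverable correlation

**Theorem 1 (Exact attenuation).** *Fix $\rho\in(0,1)$ and an integer $k\ge1$, and let $n,d\to\infty$.*

*(a) If $n^{k-1}+\log n=o(d)$, every sequence of coherent learners with $\operatorname{mar}_d\to0$ satisfies*
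$$\limsup\operatorname{cor}_{d,\rho}\le\Lambda_k(\rho).$$

*(b) If $d=o(n^k)$, there are coherent learners, not depending on $\rho$, with*
$$\operatorname{mar}_d\to0\qquad\text{and}\qquad\mathbb E|\widehat A-\Lambda_k(\rho)y|\to0.$$

For example, at $\rho=1/2$ the optimal limits are as follows.

| Training rows | Recovered correlation |
|---|---|
| $n=d^{o(1)}$ | $0$ |
| $d^{1/3}\ll n\ll d^{1/2}$ | $\Lambda_3(1/2)\approx0.080$ |
| $d^{1/2}\ll n\ll d$ | $\Lambda_2(1/2)\approx0.161$ |
| $d\ll n\le2^{o(d)}$ | $\Lambda_1(1/2)=1/3$ |

The first row follows by applying part (a) for every $k$.

### 4.2. Sample complexity

Let $n^*(d,\rho,\varepsilon)$ be the least $n$ for which some coherent learner has $\operatorname{err}_{d,\rho}\le\varepsilon$. The learner may be designed with knowledge of all three parameters.

**Theorem 2 (Exponential cost).** *Fix $\rho\in(0,1)$. There are $\kappa,C,\varepsilon_1>0$, depending only on $\rho$, such that for every $0<\varepsilon\le\varepsilon_1$ and all sufficiently large $d$,*
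$$1-C\varepsilon\log\frac1\varepsilon\ \le\ \frac{\log_2n^*(d,\rho,\varepsilon)}d\ \le\ 1-\kappa\varepsilon\log\frac1\varepsilon .$$

As $\varepsilon\to0$, the exponent tends to that of a lookup table over all $2^d$ covariate values.

### 4.3. Why irrelevant columns matter

Coherence forces the learner to act as a Bayesian with a prior on functions $F:\Omega\to[-1,1]$. Such a function maps a training column to the mean of that column's test entry. Each feature $(c_i,x_i)$ is therefore a labelled example for $F$, and irrelevant covariates supply $d$ examples with random labels.

If the direct marginals are accurate, the posterior must concentrate on functions that are nearly orthogonal to any class too small to fit those labels. The recovered correlation is then close to the posterior mean of $\operatorname{Stab}_\rho F$.

Among balanced functions, only those close to $\pm$ a single row have stability close to $\rho$. These are excluded when $d\gg\log n$. Threshold functions of degree $k-1\ge1$ are excluded when $d\gg n^{k-1}$. The largest remaining stability is $\Lambda_k(\rho)$.

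### 4.4. Supporting comparison

Call a learner *order-invariant* if permuting the pairs $(c_i,x_i)$ does not change its prediction. Coherent learners have this property, but the property alone is cheap.

**Proposition 3.** *Some order-invariant learner satisfies $\operatorname{err}_{d,\rho}+\operatorname{mar}_d=O(\sqrt{\log(d+2)/n})$, uniformly in $d$ and $\rho\in[0,1)$.*

*Proof.* Let $\hat r_j$ be the average entry of $c_jt$. Output the average of $\frac n{n+1}\hat r_jx_j$ over the maximizers of $|\hat r_j|$, or $0$ if there are no features.

Put $\xi=\max_j|\hat r_j-\mathbb E\hat r_j|$. Hoeffding's lemma gives $\mathbb E\xi\le\sqrt{2\log(2d+2)/n}$. If an irrelevant feature is a maximizer, then $\rho\le2\xi$. Hence the conditional error is always at most $3\xi+1/n$, and the marginal error is at most $\xi$. ∎

## 5. Bounded Width and Approximate Coherence

Given covariates $(c,x)$ and further columns $v_1,\dots,v_s$, *run* the list as follows. Predict each test entry in turn, sample it, and append that column and value to the features. Let $Q_{v_1,\dots,v_s}$ be the law of the sampled signs.

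The *factorization defect* $\operatorname{def}_w(L)$ is the largest total variation distance between $Q_{a,b}$ and $Q_{b,a}$, with coordinates matched. The maximum is over all $(c,x,a,b)$ with at most $w$ columns in total. This is the worst-case violation of the factorization check in [2].

For an order-invariant learner, exchanging two adjacent list entries changes $Q$ by at most the defect. Any sublist can be moved to the front by at most $s^2$ such exchanges. Thus, whenever the total width is at most $w$:

> **(M)** The marginal of $Q_{v_1,\dots,v_s}$ on any sublist, in any order, is within total variation distance $s^2\operatorname{def}_w(L)$ of the law obtained by running that sublist alone.

In particular, a learner is coherent exactly when it is order-invariant and all its defects vanish.

**Theorem 4 (Bounded width).** *There are absolute constants $\varepsilon_0,C,n_0>0$ with the following property. Let $n\ge n_0$ and $d\ge C\log n$. Suppose that $L$ is order-invariant and*
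$$\operatorname{err}_{d',\rho}\le\varepsilon_0\qquad\text{for }d'\in\{d-2,d\}\text{ and }\rho\in\{0,\tfrac12\}.$$
*Then $\operatorname{def}_w(L)>(\log n)^{-4}$ for $w=d+\lceil C\log n\log\log n\rceil$.*

At bounded width, the function $F$ of Section 4.3 need not exist. Appendix D instead builds a finite table on which the learner's own predictions conflict.

## 6. Discussion and Scope

**Observation model.** The theorems concern binary tables with unnamed columns, where each query sees only the training columns it mentions. They do not apply if every query may read the whole training table. In that case one can fit a single joint and report its conditionals.

Nor do they obstruct the reconciliation in [1], which preserves one level of marginals for a fixed pair of targets. They show the cost of imposing that requirement on every subtable at once.

**Meaning for diagnostics.** Under the hypotheses of Theorem 4, some violation of factorization consistency is a consequence of accuracy. The witnessing table contains columns derived from other columns. We make no claim about the size of the violation on typical data.

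**Remaining questions.** The exact constants in Theorem 1(a) assume consistent direct marginals and coherence at every width. Its proof uses compactness and gives no convergence rate. We do not determine the transitions at $d\asymp n^k$, or the exact attenuation at bounded width.

## Conclusion

Coherence across all column subsets raises the sample complexity of a one-feature problem from logarithmic to exponential in the number of irrelevant covariates. In the regimes of Theorem 1, a coherent learner with consistent direct marginals recovers at best $\frac2\pi\arcsin(\rho^k)$, and this value is attained.

## Appendix A. Coherent learners as posteriors

**Lemma 5 (Representation).** *A learner is coherent if and only if there is a random function $F:\Omega\to[-1,1]$ such that, with all denominators positive,*
$$L(t\mid c,x)=\frac{\mathbb E\big[F(t)\prod_i(1+x_iF(c_i))\big]}{\mathbb E\prod_i(1+x_iF(c_i))}.\tag{A.1}$$

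*Proof.* Given $F$, use the joint $q(x)=\mathbb E\prod_i\frac{1+x_iF(c_i)}2$.

Conversely, the chain rule determines the joint of each table. Its marginal on a sublist is therefore the joint of that sublist. Form infinitely many blocks, each containing every column once. Kolmogorov's extension theorem gives an exchangeable sequence of random vectors in $\{-1,1\}^\Omega$, one per block.

By de Finetti's theorem, these vectors are i.i.d. given a directing measure. Let $F(t)$ be the mean of entry $t$ under that measure. Reading $c_i$ from block $i$ gives the formula for $q$, and hence (A.1). ∎

The *posterior* given $(c,x)$ is the law of $F$ reweighted by $\prod_i(1+x_iF(c_i))$. Under $\mathbb P_d$, draw $d$ uniform columns and signs, and then draw $F$ from their posterior.

For a finite class $\mathcal G$ of functions $\Omega\to[-1,1]$, define its Rademacher complexity
$$\mathfrak R_s(\mathcal G)=\mathbb E\max_{g\in\mathcal G}\frac1s\sum_{i=1}^sx_ig(c_i).$$
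The next lemma compares $d$ features with $d+1$, in the manner of the cavity method of statistical physics.

**Lemma 6.** *For every coherent learner and $\rho\in[0,1)$,*
$$|\operatorname{cor}_{d,\rho}-\mathbb E_d\operatorname{Stab}_\rho F|\le\operatorname{mar}_d,\tag{A.2}$$
$$\mathbb E_d\max_{g\in\mathcal G}\langle F,g\rangle\le\mathfrak R_{d+1}(\mathcal G)+\operatorname{mar}_d,\tag{A.3}$$
$$(1-\rho)\operatorname{mar}_d\le2\operatorname{err}_{d,\rho}.\tag{A.4}$$

*Proof.* Compare two laws of $(c,x,b,y,F)$. The first is $\mathbb P_{d+1}$, with last feature $(b,y)$. In the second, $(c,x,F)\sim\mathbb P_d$, the column $b$ is independent and uniform, and $y$ has conditional mean $F(b)$.

Both give $(c,x,b)$ the same law. By Bayes' rule, both give $F$ the same conditional law given $(c,x,b,y)$. Given $(c,x,b)$, the mean of $y$ is $0$ under the first law and $L(b\mid c,x)$ under the second. Expectations of a $[-1,1]$-valued function therefore differ by at most $\operatorname{mar}_d$.

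The function $y\,T_\rho F(b)$ has expectations $\operatorname{cor}_{d,\rho}$ and $\mathbb E_d\operatorname{Stab}_\rho F$ under the two laws. This proves (A.2).

Let $g_F$ maximize $\langle F,g\rangle$, with a fixed tie rule. Under the second law, $y\,g_F(b)$ has mean $\mathbb E_d\langle F,g_F\rangle$. The first law is invariant under permutations of the $d+1$ features. Under it we may replace $y\,g_F(b)$ by its average over these features, whose mean is at most $\mathfrak R_{d+1}(\mathcal G)$. This proves (A.3).

Finally, let $m_A=L(a\mid c,x)$ and $m_B=L(b\mid c,x)$. Coherence gives $m_A=\sum_y\frac{1+ym_B}2\widehat A(y)$. Hence $|m_A-\rho m_B|\le\sum_y|\widehat A(y)-\rho y|$. Since $\mathbb E|m_A|=\mathbb E|m_B|=\operatorname{mar}_d$, (A.4) follows. ∎

For later use, let $m_{AB}$ be the posterior mean of $F(a)F(b)$ given $(c,x)$. Then (A.1) gives
$$\widehat A=\frac{m_A+y\,m_{AB}}{1+y\,m_B}.\tag{A.5}$$

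## Appendix B. A noise-stability bound

Let $\mathcal G_{k,M}$ consist of the functions $\operatorname{sgn}(g+g')$ on $\Omega$, where $g$ is a polynomial of degree less than $k$ and $g'$ is a linear form in at most $M$ coordinates. This finite class is closed under sign changes of the coordinates. Perturbing the threshold shows that it is also closed under negation.

**Proposition 7.** *For $k\ge1$, $\rho\in(0,1)$ and $\gamma>0$, there is $M$ such that, for every $n$ and every $f:\Omega\to[-1,1]$,*
$$\max_{g\in\mathcal G_{k,M}}\langle f,g\rangle\le\frac1M\quad\Longrightarrow\quad\operatorname{Stab}_\rho f\le\Lambda_k(\rho)+\gamma.$$

We use two standard facts. First, a polynomial of degree $j$ on $\Omega$ satisfies $\|p\|_q\le(q-1)^{j/2}\|p\|_2$ for $q\ge2$ [20].

Second, Borell's theorem [21, 20] says that, among $[-1,1]$-valued functions of a standard Gaussian vector with a given mean, the sign of an affine function maximizes noise stability at each correlation $\theta\in[0,1)$. Such a sign with mean $\mu$ is at $L^1$ distance $|\mu|$ from a balanced one. By Sheppard's formula, a balanced one has stability $\frac2\pi\arcsin\theta$. Thus Gaussian stability satisfies
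$$\operatorname{Stab}_\theta\varphi\le\tfrac2\pi\arcsin\theta+2|\mathbb E\varphi|.\tag{B.1}$$

*Proof.* Suppose that $f_\nu$ is a counterexample for $M=\nu$, for each $\nu\ge1$. All limits below are along a fixed free ultrafilter in $\nu$.

**Step 1: Smoothing.** Choose $\tau\in(\rho,1)$ with $\Lambda_k(\tau)<\Lambda_k(\rho)+\gamma/2$. Put $s=\sqrt{\rho/\tau}$ and $h_\nu=T_sf_\nu$. Then $|h_\nu|\le1$ and $\operatorname{Stab}_\tau h_\nu=\operatorname{Stab}_\rho f_\nu$. The part of $h_\nu$ above degree $K$ has norm at most $s^K$.

For $g\in\mathcal G_{k,\nu}$, the function $T_sg$ is an average of members of that class. Hence
$$|\langle h_\nu,g\rangle|\le1/\nu\qquad(g\in\mathcal G_{k,\nu}).\tag{B.2}$$

**Step 2: Primitive polynomials.** Let $\mathcal V_j$ be the Hilbert-space ultraproduct of the spaces of polynomials of degree at most $j$. Its elements are $L^2$-bounded sequences, modulo sequences whose norm tends to zero. Hypercontractivity makes multiplication $\mathcal V_i\times\mathcal V_j\to\mathcal V_{i+j}$ continuous.

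A *coordinate* is a sequence of functions $u\mapsto u(r_\nu)$. Let $\mathcal D_1$ be the closed span of the constants and coordinates. For $j\ge2$, let $\mathcal D_j$ be the closed span of the products $\mathcal V_i\mathcal V_{j-i}$, $1\le i<j$. In both cases $\mathcal D_j\supseteq\mathcal V_{j-1}$. Call the elements of $\mathcal V_j\ominus\mathcal D_j$ *primitive of degree $j$*.

By induction, the elements of $\mathcal V_j$ that are polynomials in finitely many coordinates and primitives are dense in $\mathcal V_j$.

A primitive of degree $j$ has homogeneous representatives
$$p(u)=\sum\alpha(r_1,\dots,r_j)\,u(r_1)\cdots u(r_j),$$
with $\alpha$ symmetric and zero whenever two indices coincide. Let $\|\alpha\|_{(i)}$ be its operator norm as an $n^i\times n^{j-i}$ matrix. We claim that
$$\|\alpha\|_{(i)}\to0\quad(1\le i<j),\qquad\max_r\|\alpha(r,\cdot)\|_2\to0.\tag{B.3}$$

The operator norm is attained by tensors $\zeta,\zeta'$ of norm at most one, which we may take symmetric and zero on diagonals. Their polynomials $g,g'$ are bounded in $L^2$, and $\langle p,gg'\rangle=j!\,\langle\alpha,\zeta\otimes\zeta'\rangle$. Primitivity gives the first claim. The second follows from the first when $j\ge2$, and from orthogonality to all coordinates when $j=1$.

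**Step 3: Primitives are Gaussian in the limit.** Let $p_1,\dots,p_m$ be orthonormal primitives of degrees $j_1,\dots,j_m$, and let $(u,u')$ be $\tau$-correlated. We show that the pairs $(p_l(u),p_l(u'))$ converge jointly to independent standard bivariate normal pairs with correlations $\tau^{j_l}$.

Expand the expectation of any fixed product of these variables by the moment–cumulant formula. Rows are independent and centered. The result is therefore a finite sum, with constant coefficients, over partitions of the tensor positions into blocks of size at least two. Each block carries one freely summed row index. A block with two positions from one tensor contributes zero.

Applying Cauchy–Schwarz to one index at a time bounds each remaining sum by the product of the Euclidean norms of its tensors. Two kinds of terms vanish in the limit.

- If a block has at least three positions, sum its index last. One factor can then be replaced by $\max_r\|\alpha(r,\cdot)\|_2$, which tends to zero.
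- Suppose all blocks are pairs, and a tensor $\alpha$ of order $j$ shares exactly $i$ indices with another tensor $\alpha'$, where $1\le i<j$. Their contraction has norm at most $\|\alpha\|_{(i)}\|\alpha'\|_2\to0$. Apply the same Cauchy–Schwarz bound to the remaining indices.

In the surviving terms, each tensor shares all its indices with one partner of the same order. These terms sum to Wick's formula. All moments thus converge to the claimed Gaussian moments, which proves the assertion.

**Step 4: Reduction to finitely many variables.** Fix $0<\eta<\gamma/8$. By Steps 1 and 2, $(h_\nu)$ is within $\eta$ of a polynomial in a finite set $J$ of coordinates and finitely many primitives. We may take the primitives orthonormal. By (B.3), we may also choose representatives that do not involve the coordinates in $J$.

Let $U_\nu$ collect those coordinates and the primitives of degree below $k$. Let $V_\nu$ collect the other primitives. Clipping the polynomial gives a continuous $[-1,1]$-valued function $\psi$ with
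$$\lim\|h_\nu-\psi(U_\nu,V_\nu)\|_2\le\eta.$$

By tightness, $(h_\nu(u),U_\nu(u),V_\nu(u),U_\nu(u'),V_\nu(u'))$ has a limit in law, denoted $(Y,U,V,U',V')$. By Step 3, $(V,V')$ is independent of $(U,U')$. It consists of independent standard normal pairs with correlations in $[0,\tau^k]$.

Equation (B.2) gives $\mathbb EY=0$. It also gives $\mathbb E[Y\operatorname{sgn}(\lambda\cdot U-\theta)]=0$ whenever $\theta$ is not an atom of $\lambda\cdot U$. Hence $\mathbb E[Ye^{i\lambda\cdot U}]=0$ for every $\lambda$, so $\mathbb E[Y\mid U]=0$. Consequently $\|\mathbb E[\psi(U,V)\mid U]\|_2\le\eta$.

**Step 5: Gaussian comparison.** Condition on $(U,U')$, and put $\varphi=\psi(U,\cdot)$ and $\varphi'=\psi(U',\cdot)$. Expanding in Hermite polynomials and using $2zz'\le z^2+z'^2$ gives
$$\mathbb E[\varphi(V)\varphi'(V')\mid U,U']\le\tfrac12\big(\operatorname{Stab}_{\tau^k}\varphi+\operatorname{Stab}_{\tau^k}\varphi'\big).$$
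By (B.1) and Step 4, the right side has mean at most $\Lambda_k(\tau)+2\eta$. Replacing $\psi$ by $h_\nu$ costs at most $2\eta$. Therefore
$$\lim\operatorname{Stab}_\rho f_\nu\le\Lambda_k(\tau)+4\eta<\Lambda_k(\rho)+\gamma,$$
a contradiction. ∎

## Appendix C. Proofs of Theorems 1 and 2

### C.1. Attenuation: the converse

Fix $\gamma>0$ and take $M$ from Proposition 7. Since stability is at most one, Markov's inequality and Lemma 6 give
$$\operatorname{cor}_{d,\rho}\le\Lambda_k(\rho)+\gamma+M\,\mathfrak R_{d+1}(\mathcal G_{k,M})+(M+1)\operatorname{mar}_d.$$

A class of sign functions with VC dimension $D\ge1$ satisfies $\mathfrak R_s=O(\sqrt{D/s})$ [22]. For $k=1$, the class has at most $n^M2^{2^M}$ members, so $D=O_M(\log n)$. For $k\ge2$, it consists of signs of functions in a vector space of dimension $\sum_{j<k}\binom nj$, so $D=O_k(n^{k-1})$.

In both cases $\mathfrak R_{d+1}\to0$. Letting $\gamma\to0$ proves Theorem 1(a). ∎

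### C.2. Attenuation: the construction

Let $N=\binom nk$ and $\eta=(d/N)^{1/4}\to0$. Define the unit vectors
$$\phi(t)=N^{-1/2}\Big(\prod_{r\in S}t(r)\Big)_{|S|=k}.$$
Use Lemma 5 with
$$F(t)=(1-\eta)\operatorname{clip}_{[-1,1]}\!\big(Z\cdot\phi(t)/\eta\big),\qquad Z\sim\mathcal N(0,I_N).$$

For every $(c,x)$ with $d$ features, the posterior has density at most $(2/\eta)^d$ relative to the prior. Talagrand's inequality [23] bounds the squared quadratic Wasserstein distance to a standard Gaussian by twice the relative entropy. It therefore couples a posterior draw $Z$ with a prior draw $Z_0$ so that
$$\mathbb E\|Z-Z_0\|^2\le2d\log(2/\eta).$$

For an independent uniform column $t$, we have $\mathbb E[\phi(t)\phi(t)^\top]=I_N/N$. The functions corresponding to $Z$ and $Z_0$ thus satisfy
$$\mathbb E|F(t)-F_0(t)|\le\eta^{-1}\sqrt{2d\log(2/\eta)/N}\to0.$$
It follows that $m_A$, $m_B$ and $m_{AB}$ differ from their prior values by $o(1)$ in mean.

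The first two prior values are zero. By Sheppard's formula, the third is $\frac2\pi\arcsin(\phi(a)\cdot\phi(b))+O(\eta)$. The U-statistic $\phi(a)\cdot\phi(b)$ has mean $\rho^k$ and variance $O_k(1/n)$.

Hence $\operatorname{mar}_d\to0$, and (A.5) gives $\widehat A-\Lambda_k(\rho)y\to0$ in probability. Boundedness gives convergence in mean. This proves Theorem 1(b). ∎

### C.3. Sample complexity: the lower bound

Suppose that $\operatorname{err}_{d,\rho}\le\varepsilon$ and $d\ge\varepsilon^{-2}$. Constants in this subsection may depend on $\rho$.

Equations (A.4) and (A.2) give $\operatorname{mar}_d=O(\varepsilon)$ and $\mathbb E_d\operatorname{Stab}_\rho F\ge\rho-O(\varepsilon)$. Applying (A.3) to the constants $\pm1$ gives $\mathbb E_dW^0[F]=O(\varepsilon)$. With $\delta=1-W^1[F]$, the Fourier expansion yields
$$\operatorname{Stab}_\rho F\le W^0[F]+\rho-\rho(1-\rho)\delta.$$
Therefore $\mathbb E_d\delta=O(\varepsilon)$.

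The Friedgut–Kalai–Naor theorem [16] states that a sign function $f$ with $W^1[f]\ge1-\delta'$ has correlation $1-O(\delta')$ with a member of $\mathcal G=\{t\mapsto\pm t(r):r\le n\}$.

Take $f=\operatorname{sgn}F$. Since $\mathbb E|F|\ge\|F\|_2^2\ge1-\delta$, we have $\|f-F\|_2^2\le\|f-F\|_1\le\delta$. Also, $F$ is within $\sqrt\delta$ of its linear part, so $W^1[f]\ge1-4\delta$. It follows that $\max_{g\in\mathcal G}\langle F,g\rangle\ge1-O(\delta)$. By (A.3),
$$\mathfrak R_{d+1}(\mathcal G)\ge1-C_1\varepsilon.$$

The left side equals $1-2\mathbb E\Delta$. Here $\Delta$ is the least relative Hamming distance from a uniform point of $\{-1,1\}^{d+1}$ to $n$ independent uniform points and their negatives. For $C_1\varepsilon<1/2$, Markov's inequality and a union bound give
$$\tfrac12\le\Pr(\Delta\le C_1\varepsilon)\le2n\,2^{-(1-H(C_1\varepsilon))(d+1)}.$$
Taking logarithms proves the lower bound in Theorem 2. ∎

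### C.4. Sample complexity: the upper bound

Put $\eta=\varepsilon/5$ and $n=\lceil2^{(1-H(\eta)/2)d}\rceil$. Use $F(t)=(1-2\eta)t(I)$, where $I$ is a uniform row. The posterior probability $\pi_r$ of row $r$ is proportional to
$$\omega_r=\prod_{i\le d}\big(1+(1-2\eta)x_ic_i(r)\big).$$

These weights are i.i.d. with mean one. Under the law reweighted by $\omega_r$, the variable $\log_2\omega_r$ is a sum of $d$ i.i.d. terms of mean $1-H(\eta)$. For $T=2^{(1-2H(\eta)/3)d}$, the law of large numbers therefore gives $\mathbb E[\omega_r;\,\omega_r>T]\to0$.

The average of the variables $\omega_r\mathbf 1_{\{\omega_r\le T\}}$ has variance at most $T/n\to0$. Hence $n^{-1}\sum_r\omega_r\to1$ and $n^{-1}\max_r\omega_r\to0$ in probability. In particular, $\mathbb E\sum_r\pi_r^2\to0$.

The columns $a,b$ are independent of $\pi$. Thus $m_A,m_B\to0$ and $m_{AB}\to(1-2\eta)^2\rho$ in probability. By (A.5), $\limsup_d\operatorname{err}_{d,\rho}\le4\eta<\varepsilon$. This completes the proof of Theorem 2. ∎

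## Appendix D. Proof of Theorem 4

Set
$$\beta=1/100,\qquad\ell=\lceil64\log n\rceil,\qquad m=\lceil4\beta^{-2}\log\ell\rceil.$$
We append at most $W=O(\ell m+m^2)=O(\log n\log\log n)$ columns to the covariates. Choose $C$ so that $2\ell\le d$ and $d+W\le w$.

Suppose that $\eta:=\operatorname{def}_w(L)\le(\log n)^{-4}$. Then $W^3\eta=o(1)$, and we may assume $\eta\le\varepsilon_0$. Implied constants are absolute, and $o(1)$ refers to $n\to\infty$. Write $Y(v)$ for the sign sampled at list entry $v$. Probabilities include the uniform covariates $(c,x)$.

**Step 1: Pair correlations.** Take $d-2$ or $d$ covariates and an independent $\rho$-correlated pair $(b,a)$, with $\rho\in\{0,1/2\}$. The accuracy assumption gives
$$\mathbb E\big|\mathbb E_{Q_{b,a}}[Y(a)Y(b)]-\rho\big|\le2\varepsilon_0.\tag{D.1}$$
For $\rho=0$, it also gives $\mathbb E|\mathbb E_QY(a)|\le2\varepsilon_0$. Exchanging the two columns gives $\mathbb E|\mathbb E_QY(b)|\le2\varepsilon_0+2\eta$. For an independent pair, $Q_{b,a}$ therefore has expected total variation distance $O(\varepsilon_0)$ from the uniform law.

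**Step 2: A local rule.** Let $a,b,u$ be independent uniform columns. Obtain $v$ from $u$ by resampling the rows where $a\ne b$. We claim that, with either $d-2$ or $d$ covariates,
$$\Pr\big(Y(a)=Y(b),\ Y(u)\ne Y(v)\big)=O(\varepsilon_0).\tag{D.2}$$

Append $t=\operatorname{maj}(a,b,u)$ and $t'=\operatorname{maj}(a,b,v)$. The indicator of the event in (D.2) is at most
$$\sum_{z\in\{t,t'\}}\frac{1+Y(a)Y(b)-Y(a)Y(z)-Y(b)Y(z)}4+\frac{\big(Y(u)-Y(v)-Y(t)+Y(t')\big)^2}4.$$
Indeed, each term of the sum is the indicator of $Y(a)=Y(b)\ne Y(z)$.

This quadratic vanishes when $Y$ is replaced by any training row, since $u-v=t-t'$. Among the pairs occurring in it, $(a,b)$, $(u,t')$ and $(v,t)$ are independent. The other eight are $\frac12$-correlated. Thus (D.1) and (M) bound its expectation by $O(\varepsilon_0)$.

**Step 3: Two kinds of tests.** A test of *type $0$* is $(a,b,u,abu)$, with $a,b,u$ independent and uniform. It fails if the four outputs have product $-1$.

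With $v$ as above, both $(a,b,u,v)$ and $(a,b,abu,v)$ have the law in (D.2). Hence $\Pr(Y(a)=Y(b),\,Y(u)\ne Y(abu))=O(\varepsilon_0)$. The law of the four test columns is symmetric. By (M), the test fails with probability $O(\varepsilon_0)$.

For $1\le l\le\ell$, let $A_l$ be the set of rows where $c_{2l-1}\ne c_{2l}$. Let $G_l$ be the group of columns equal to $+1$ outside $A_l$. Call $l$ *active* if $x_{2l-1}=x_{2l}$. A test of *type $l$* is $(u,uz)$, with $u\in\Omega$ and $z\in G_l$ independent and uniform. It fails if the outputs differ.

Apply (D.2) to $(a,b)=(c_{2l-1},c_{2l})$, with the other $d-2$ covariates. By Step 1, replacing the sampled values at $a,b$ by the uniform values $x_{2l-1},x_{2l}$ changes probabilities by $O(\varepsilon_0)$. Order invariance then gives
$$\Pr(l\text{ is active and a type-}l\text{ test fails})=O(\varepsilon_0).\tag{D.3}$$

**Step 4: Reference batches.** A *batch* consists of $m$ independent tests of one type. Its *rate* is the fraction that fail. In stage one, run one reference batch of each type $0,\dots,\ell$. Call a type *good* if its reference rate is at most $\beta$ and, for $l\ge1$, it is active.

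Suppose a fresh batch of type $l$ is run directly after stage one. Given $(c,x)$, its tests and the reference tests of that type are i.i.d. Apply (M) and average over permutations of these $2m$ tests. Their failure indicators are then within total variation distance $O(W^2\eta)$ of an exchangeable sequence. Hoeffding's inequality for sampling without replacement [24] gives
$$\Pr(l\text{ is good and the fresh rate exceeds }2\beta)\le e^{-\beta^2m/2}+O(W^2\eta).\tag{D.4}$$

By Markov's inequality, type $0$ is good with probability $1-O(\varepsilon_0)$. By (D.3), with probability $1-O(\varepsilon_0)$ at most $\ell/8$ active types are not good.

Each row lies in a $\operatorname{Bin}(\ell,1/4)$ number of active sets $A_l$. With probability at least $1-ne^{-\ell/32}\ge1-1/n$, every row lies in more than $\ell/8$ of them. The good sets $A_l$ therefore cover all rows with probability $1-O(\varepsilon_0)-o(1)$.

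**Step 5: A chain whose errors do not accumulate.** Let $l_1,\dots,l_p$ be the good nonzero types. Draw the following independently, for $j\le p$ and $i,i'\le m$:

- $z_j$ and $z_{j,i}$, uniform in $G_{l_j}$;
- $u_i$, $u'_i$ and $t_{ii'}$, uniform in $\Omega$.

Put $s_0=\mathbf 1$ and $s_j=z_1\cdots z_j$. In stage two, keep the stage-one columns and their sampled values as features. Run one list containing
$$u_is_j,\ u'_is_j\ \ (0\le j\le p),\qquad u_is_{j-1}z_{j,i}\ \ (1\le j\le p),\qquad t_{ii'},\quad u_iu'_{i'}t_{ii'}.$$

For each $j\ge1$, this list contains two batches of type $l_j$:
$$(u_is_{j-1},\ u_is_{j-1}z_{j,i})_{i\le m},\qquad(u_is_j,\ u_is_{j-1}z_{j,i})_{i\le m}.$$
For each $j\ge0$ and each cyclic shift $i\mapsto i'$ of $\{1,\dots,m\}$, it contains a batch of type $0$:
$$(u_is_j,\ u'_{i'}s_j,\ t_{ii'},\ u_iu'_{i'}t_{ii'})_{i\le m}.$$

Conditional on stage one, each batch separately has the law of a fresh batch of its type. By (M), we may evaluate it as though it were run alone after stage one, at cost $W^2\eta$.

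There are at most $(\ell+1)m$ batches of type $0$ and at most two of each other type. Summing (D.4) shows that, with probability $1-o(1)$, every listed batch of a good type has rate at most $2\beta$. Thus, with probability $1-O(\varepsilon_0)-o(1)$, all listed batches do. Work on this event.

Let $\delta_j$ be the fraction of $i$ with $Y(u_is_j)\ne Y(u_is_0)$. Then $\delta_0=0$, and the two batches of type $l_j$ give
$$|\delta_j-\delta_{j-1}|\le4\beta.$$

If the type-$0$ tests for $(i,i')$ pass at both $j$ and $0$, then
$$Y(u_is_j)Y(u_is_0)=Y(u'_{i'}s_j)Y(u'_{i'}s_0).$$
This holds for all but a $4\beta$ fraction of pairs $(i,i')$. For some fixed $i'$, it therefore holds for all but a $4\beta$ fraction of $i$. Hence $\min(\delta_j,1-\delta_j)\le4\beta$.

Since $8\beta<1-4\beta$, induction gives $\delta_j\le4\beta$ for all $j$. Including the exceptional event, we obtain
$$\mathbb E\delta_p\le4\beta+O(\varepsilon_0)+o(1).\tag{D.5}$$

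**Step 6: Contradiction.** Condition on stage one and suppose the good sets cover all rows. Then $s_p$ is uniform on $\Omega$, so each $(u_is_0,u_is_p)$ is a fresh pair of independent uniform columns.

By (M) and (D.1), a fresh independent pair run after stage one has unequal outputs with unconditional probability at least $1/2-\varepsilon_0-o(1)$. Subtract the probability that coverage fails, and use (M) once more. This gives
$$\mathbb E\delta_p\ge\tfrac12-O(\varepsilon_0)-o(1).$$
For a sufficiently small absolute $\varepsilon_0$ and sufficiently large $n$, this contradicts (D.5). ∎
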